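\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sk}{\operatorname{Sk}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Near-Optimal Matrix-Vector Complexity for\\ Stochastic Semidefinite Programming}
\author{Claude}
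\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Frank-Wolfe methods for semidefinite programs are usually analyzed by counting eigenvector computations. We count the products of sampled gradients with vectors instead. Consider a normalized trace-bounded problem with an $L$-smooth convex objective and a constraint $AX\in\cK$, to be solved with probability $2/3$ to objective residual $\eps$ and feasibility gap $\delta$. Let $r=\lceil L/\eps+1/\delta^2\rceil$, and let $\sigma^2\le4r$ bound the expected sum of the $r$ largest squared singular values of the gradient noise. For small $\eps,\delta$ and dimension at least $r/\sqrt\eps$, every randomized method needs $\Omega(\sigma^2/\eps^2+r/\sqrt\eps)$ products. We match this bound up to polylogarithmic factors, when $L\le\sigma$ or $\delta\le\eps^{3/4}$, by a conditional-gradient-type method built on an unbiased multilevel sketch. This determines the attainable rates under every Schatten-$p$ variance bound with $p\ge2$. For Frobenius variance, $\tO(k)$ products give residual $k^{-a}$ and gap $k^{-b}$ if and only if $a\le1/2$ and $a+4b\le2$. The pair $(1/3,5/12)$, which Locatello et al.\ obtain with $k$ eigenvector computations, lies on the boundary of this region.
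\end{abstract}

\section{Introduction}
This paper studies the cost of solving the stochastic semidefinite program (SDP)
\begin{equation}\label{P}\tag{P}
\underset{X\in\cX}{\text{minimize}}\quad f(X):=\E_\omega f(X,\omega)\quad\text{subject to}\quad AX\in\cK .
\end{equation}
We assume that \eqref{P} is feasible and normalized as follows:\\
$\triangleright$~~$\cX=\{X\in\Sym^n_+:\tr X\le1\}$, with $n\ge2$,\\
$\triangleright$~~$f$ is convex and $L$-smooth in the Frobenius norm, with $0\le L\le1$,\\
$\triangleright$~~$G(X,\omega):=\nabla f(X,\omega)$ has mean $\nabla f(X)$, and its spectral norm satisfies $\E\norm{G(X,\omega)}^2\le1$,\\
$\triangleright$~~$A:\Sym^n\to\R^d$ is linear with $\norm{AX}\le\norm{X}_F$, and $\cK\subset\R^d$ is closed and convex.

Locatello, Yurtsever, Fercoq and Cevher \cite{LYFC} proposed the stochastic homotopy conditional gradient method (SHCGM) for this template. Under strong duality and bounded variance in the Frobenius norm, it has expected objective residual $\cO(k^{-1/3})$ and feasibility gap $\cO(k^{-5/12})$ after $k$ iterations. They asked whether faster rates are possible.

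We answer this question when $k$ counts matrix-vector products. Our contributions are the following:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item[$\triangleright$] We identify the measure of noise that governs the cost: the variance $\sigma^2$ carried by the top $r=\lceil L/\eps+1/\delta^2\rceil$ singular values. For small accuracies and $n\ge r$, every method needs $\Omega(\sigma^2/\eps^2)$ products. This can be $r$ times the number of samples needed.
\item[$\triangleright$] We give a conditional gradient method (CGM) that uses $\tO((\sigma^2+L^2)/\eps^2+r/\sqrt\eps)$ products. The last term is needed even with exact gradients when $n\ge r/\sqrt\eps$. Thus the costs of noise and of eigenvector computation add. The method does not need strong duality.
\item[$\triangleright$] We determine all attainable pairs of rates under Schatten-$p$ variance, $2\le p\le\infty$. For $p=2$, the rates of \cite{LYFC} can be reached with $\tO(k)$ products, with constant probability. At that cost, neither exponent can be raised without lowering the other.
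\end{itemize}

\subsection{Motivation: Counting Matrix-Vector Products}
CGM is attractive for \eqref{P} because its linear minimization oracle (\textit{lmo}) is an extreme eigenvector, which can be found by multiplying a matrix with vectors. An \textit{lmo} call does not have a fixed price, however. It takes more multiplications as the accuracy grows. In a stochastic method, the matrix is also a combination of many samples. If the samples are operators, or are sparse with little overlap, a product with the combination costs about one product per sample. Iteration counts show neither effect.

\paragraph{Example: Community detection.} Suppose that we observe a stream of random graphs on $n$ vertices, with independent edges of probability $\frac12+\cO(n^{-1/2})$. The cost matrix of the SDP relaxation is the mean of the centered adjacency matrix. After normalization, the noise has spectral norm of order $1$ and Frobenius variance of order $n$. The guarantee of \cite{LYFC} then depends polynomially on $n$. In our bound the variance is $\cO(r)$.

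\subsection{Notation and Preliminaries}
We write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$, padded with zeros. The spectral, Frobenius, nuclear and Schatten-$p$ norms are $\norm{\cdot}$, $\norm{\cdot}_F$, $\norm{\cdot}_*$ and $\norm{\cdot}_p$. We also use the Ky Fan type norm
\[
\norm{M}_{(r)}:=\big(s_1(M)^2+\dots+s_r(M)^2\big)^{1/2}\le\norm{M}_F .
\]

\textbf{Solution.} Let $\eps,\delta\in(0,\frac12]$, and let $f^\star$ be the optimal value of \eqref{P}. A matrix $X\in\cX$ is an $(\eps,\delta)$-solution if $f(X)-f^\star\le\eps$ and $\dist(AX,\cK)\le\delta$. Throughout,
\[
r:=\lceil L/\eps+1/\delta^2\rceil,\qquad \ell:=\ln\big(n/(\eps\delta)\big).
\]
The symbols $\cO$ and $\Omega$ hide absolute constants. A tilde also hides a fixed power of $\ell$.

\textbf{Product oracle.} Let $\omega_1,\omega_2,\dots$ be independent samples. A query $(i,X,v)$, with $X\in\cX$ and $v\in\R^n$, returns $G(X,\omega_i)v$ and counts as one \emph{product}. This is the only access to $f$. A method may be adaptive and randomized, may reuse samples, and works in exact arithmetic. It knows $A$, $\cK$ and all numerical parameters. It \emph{solves} a class with $k$ products if, on each instance, it makes at most $k$ queries and returns an $(\eps,\delta)$-solution with probability at least $2/3$.

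\section{Matrix-Vector Complexity of Stochastic SDP}

\textbf{Assumption (Truncated variance).} For all $X\in\cX$, the noise $\xi=G(X,\omega)-\nabla f(X)$ satisfies
\begin{equation}\label{var}
\E\norm{\xi}_{(r)}^2\le\sigma^2 .
\end{equation}
The variance assumption of \cite{LYFC}, $\E\norm{\xi}_F^2\le\sigma^2$, implies \eqref{var}. The normalization gives $\E\norm{\xi}^2\le4$, so we always take $\sigma^2\le4r$. Let $\cF$ be the class of instances of \eqref{P} that satisfy \eqref{var}, for given $n,L,\sigma,\eps,\delta$. Complete proofs of all statements are in the appendices.

\begin{theorem}[Cost of noise]\label{thm:noise}
There is an absolute constant $c>0$ such that, if $\eps,\delta\le c$ and $n\ge r$, every method that solves $\cF$ needs at least $c\,\sigma^2/\eps^2$ products. This holds even if the noise has rank at most $r$ and $\E\norm{\xi}^2\le\sigma^2/r$.
\end{theorem}

\textit{Proof sketch.} The constraint and the curvature of $f$ force a solution to spread over $\Omega(r)$ directions. We hide a random subspace of this dimension under Gaussian noise. Finding it takes $\Omega(r^2)$ nats, and one product reveals $\cO(r^2\eps^2/\sigma^2)$. See Appendix~\ref{app:noise}.\hfill$\square$

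On these instances, the average of $\cO(1+\sigma^2/(r\eps^2))$ samples already determines a solution. The additional factor $r$ is the cost of reading the samples.

The next bound is the SDP counterpart of known lower bounds for eigenspaces \cite{SAR,BHSW}. We include a short proof, in Appendix~\ref{app:exact}, because we need it with two separate accuracies.

\begin{proposition}[Exact gradients]\label{prop:exact}
There is an absolute constant $c>0$ such that, if $\eps,\delta\le c$ and $n\ge r/\sqrt\eps$, every method that solves the noiseless instances in $\cF$ needs at least $c\,r/\sqrt\eps$ products.
\end{proposition}

Theorem~\ref{thm:noise} leaves little room for an algorithm. Under Frobenius variance, $\sigma^2/\eps^2$ is also the usual sample complexity, so the budget for noise is a few products per sample. We meet it with a random sketch $\Sk(Z)$ of a symmetric matrix $Z$ (Lemma~\ref{lem:sketch}). It costs $\tO(1)$ products on average and satisfies
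\[
\E\Sk(Z)=Z,\qquad \E\norm{\Sk(Z)}^2=\tO\big(\norm{Z}_{(r)}^2\big).
\]
The sketch is an explicit low-rank matrix, plus a remainder that is present with probability at most $1/r$ and is kept as an operator. Algorithm~\ref{alg} uses it to minimize $f(X)+g(AX)$ for a Lipschitz function $g$.

\begin{algorithm}[ht]
\caption{Sketched CGM (written for $\tr X=1$; see Appendix~\ref{app:upper})}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} accuracy $\tau\in[\eps,4]$, a convex $(6\tau/\delta)$-Lipschitz function $g:\R^d\to\R$
\STATE $\kappa=\lceil C_1\ell^3\rceil$, where $C_1$ is a large absolute constant
\STATE $T=\kappa^2r$,\quad $\eta=1/(\kappa\tau r)$,\quad $\beta=\delta^2/(36\tau)$,\quad $q=1+\lfloor(\sigma^2+L^2)/(r\eps^2)\rfloor$
\STATE $X_1=e_1e_1^\top$,\quad $Y_0=0$,\quad $G_0=G(X_1,\omega_0)$ for one stored sample $\omega_0$
\FOR{$t=1,\dots,T$}
\STATE $y_t=\beta^{-1}\big(AX_t-\mathrm{prox}_{\beta g}(AX_t)\big)$
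\STATE $Z_{t,i}=G(X_t,\omega_{t,i})-G_0+A^\top y_t$ for fresh samples $\omega_{t,1},\dots,\omega_{t,q}$
\STATE $Y_t=Y_{t-1}-\eta\big(G_0+\frac1q\sum_{i}\Sk(Z_{t,i})\big)$
\STATE $w_t\approx e^{Y_t/2}u_t/\norm{e^{Y_t/2}u_t}$ for a uniform unit vector $u_t$ \quad(Lemma~\ref{lem:sampler})
\STATE $X_{t+1}=X_t+\frac1t(w_tw_t^\top-X_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Three choices make the sketch usable:\\
$\triangleright$~The mean gradient may have many large singular values, so we subtract the stored sample $G_0$ before sketching.\\
$\triangleright$~We control the sketch only in the spectral norm, so we replace the \textit{lmo} by the randomized rank-one step of \cite{CDST}.\\
$\triangleright$~We compute this step by stochastic linear solves, in which each stored remainder is used $\tO(1)$ times for exact evaluations and is otherwise sampled.

To solve \eqref{P}, we run Algorithm~\ref{alg} with $\cO(\ell)$ multiples of $\dist(\cdot,\cK)$ as $g$, and we mix at most two of the outputs.

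\begin{theorem}[Upper bound]\label{thm:upper}
For all $n\ge2$ and $\eps,\delta\le\frac12$, this method solves $\cF$ with
\[
\tO\Big(\frac{\sigma^2+L^2}{\eps^2}+\frac{r}{\sqrt\eps}\Big)
\]
products. The same bound holds for its products with matrices $A^\top y$. It draws $\tO(r+(\sigma^2+L^2)/\eps^2)$ samples, evaluates $A$ at $\tO(r)$ rank-one matrices, and projects $\tO(r)$ times onto $\cK$.
\end{theorem}

\textit{Proof sketch.} There are four steps:\\
(i) Randomize a telescoping sum of low-rank approximations (Lemma~\ref{lem:sketch}).\\
(ii) Draw $w_t$ with $\tO(q+\eps^{-1/2})$ products (Lemma~\ref{lem:sampler}).\\
(iii) Show that $\tO(r)$ iterations solve the penalized problem (Lemma~\ref{lem:run}).\\
(iv) Mix the outputs for two consecutive penalties (Appendix~\ref{app:final}).\hfill$\square$

If $\delta\le\eps^{3/4}$, then $L^2/\eps^2\le r/\sqrt\eps$. The three bounds therefore give the following.

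\begin{corollary}[Matching bounds]\label{cor:match}
Let $\eps,\delta$ be below an absolute constant and $n\ge r/\sqrt\eps$. If $L\le\sigma$ or $\delta\le\eps^{3/4}$, the least number of products that solves $\cF$ is $\widetilde\Theta(\sigma^2/\eps^2+r/\sqrt\eps)$.
\end{corollary}

The condition holds for linear objectives, and for all objectives when $\delta\le\eps$.

To express the result as rates, let $\cF_p$ consist of the instances with $L=1$ and $\E\norm{\xi}_p^2\le1$. Call a pair $a,b>0$ \emph{attainable} if, for all $n$ and all large $k$, the class $\cF_p$ can be solved to accuracy $(k^{-a},k^{-b})$ with $k\cdot\mathrm{polylog}(nk)$ products.

\begin{corollary}[Attainable rates]\label{cor:rates}
For $2\le p\le\infty$, the pair $(a,b)$ is attainable if and only if
\[
2a+\Big(1-\frac2p\Big)\max\{a,2b\}\le1\qquad\text{and}\qquad a+4b\le2 .
\]
\end{corollary}

\begin{proof}
By H\"older's inequality, $\cF_p\subset\cF$ for $\sigma^2=r^{1-2/p}\ge L^2$. With this $\sigma$, the instances of Theorem~\ref{thm:noise} have $\E\norm{\xi}_p^2\le r^{2/p}\sigma^2/r=1$. They lie in $\cF_p$, as do the noiseless ones. So the bound of Corollary~\ref{cor:match} holds for $\cF_p$, and its lower half holds in dimension polynomial in $k$. Since $r=\Theta(k^{\max\{a,2b\}})$, the first term gives the first inequality, and the second gives $\max\{a,2b\}+a/2\le1$. The first inequality implies $a\le1/2$, so the latter reduces to $a+4b\le2$.
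\end{proof}

\textbf{Remark (Comparison to SHCGM).} Note that $\frac13+4\cdot\frac5{12}=2$.\\
$\triangleright$~For $p=2$, the accuracy that SHCGM guarantees after $k$ exact \textit{lmo} calls is reached with $\tO(k)$ products and $\tO(k^{5/6})$ samples. Improving one exponent and keeping the other takes polynomially more products.\\
$\triangleright$~The pair $(\frac13,\frac5{12})$ is attainable exactly when $p\le10/3$.\\
$\triangleright$~Our hard instances satisfy Slater's condition and have dual solution $y^\star=0$. Their objective residual is nonnegative on $\cX$. By Markov's inequality, the lower bounds also apply to guarantees in expectation.

\textbf{Remark (Lipschitz regularizers).} The bounds hold with $\delta=\eps$ for minimizing $f(X)+g(AX)$ to accuracy $\eps$, where $g$ is a known $1$-Lipschitz convex function. The upper bound is Lemma~\ref{lem:run} with $\tau=\eps$. For the lower bounds take $g=\dist(\cdot,\cK)$. On the hard instances, an $\eps$-minimizer is then an $(\eps,\eps)$-solution.

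\textbf{Remark (Scope).} Our lower bounds count products, and they do not limit the rate per exact \textit{lmo} call. Theorem~\ref{thm:noise} charges for each sample separately, so it does not apply if a product with a sum of samples has unit cost. Proposition~\ref{prop:exact} still applies in that case, because its gradient is one unknown matrix plus a known term.

\section{Related Works}
Work that followed \cite{LYFC} improved or extended its oracle counts. Vladarean et al.\ \cite{VAHC} allow sampled constraints, and Dresdner et al.\ \cite{Dresdner} obtain the rate $\cO(k^{-1/2})$ for structured finite sums. Thekumparampil et al.\ \cite{TJNO} minimize Lipschitz functions with $\cO(\eps^{-2})$ samples and \textit{lmo} calls. These guarantees treat an \textit{lmo} call on an aggregated matrix as one step. The classical lower bounds for CGM \cite{Jaggi,Lan13} use the Euclidean norm to force a solution to contain many atoms. We use the same device to force rank $\Omega(r)$.

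With exact data, $\tO(\eps^{-5/2})$ products suffice for normalized SDPs with a single accuracy $\eps$ \cite{CDST,YTFUC}. Simchowitz et al.\ \cite{SAR} proved that finding an $r$-dimensional top eigenspace takes $\Omega(r\log n/\sqrt{\mathrm{gap}})$ products in high dimension. This is the phenomenon behind Proposition~\ref{prop:exact}, whose proof uses the Wishart conditioning argument of Braverman et al.\ \cite{BHSW}. The proof of Theorem~\ref{thm:noise} uses the chain rule for relative entropy, as in adaptive sensing \cite{ACD}.

With noise, the well-understood case is streaming PCA, where the objective is linear and there is no constraint. Oja's algorithm then uses one product per sample and is near-optimal \cite{Jain,AL,GKTY}. We know of no earlier matching bounds on products for constrained stochastic SDPs. Table~\ref{tab} lists ours.

Our method combines several known tools. The rank-one step and its potential are due to Carmon et al.\ \cite{CDST}. Accumulating gradients taken at averaged iterates appears in \cite{Lan13,Cutkosky}. The sketch applies randomized multilevel Monte Carlo \cite{RG} to the range finder of Halko et al.\ \cite{HMT}. Unbiased spectral compression \cite{ATOMO} and multilevel debiasing of compressors \cite{ZHL} have been used to save communication. Here the singular vectors are unavailable, and the aim is to save products. Lemma~\ref{lem:sampler} adapts shift-and-invert with variance-reduced solvers \cite{GHJ} and the reduction of exponentials to linear systems \cite{OSV}.

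\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Variance bounded in & Products & Best common rate ($a=b$)\\
\midrule
Frobenius norm & $\eps^{-2}+\delta^{-2}\eps^{-1/2}$ & $k^{-2/5}$\\
Schatten-$p$ norm & $(\eps^{-1}+\delta^{-2})^{1-2/p}\eps^{-2}+\delta^{-2}\eps^{-1/2}$ & $k^{-\min\{2/5,\;p/(4p-4)\}}$\\
Spectral norm & $\eps^{-3}+\delta^{-2}\eps^{-2}$ & $k^{-1/4}$\\
\bottomrule
\end{tabular}
\caption{Complexity of $\cF_p$ up to polylogarithmic factors, for small $\eps,\delta$ and $n\ge r/\sqrt\eps$. Noise slows the common rate exactly when $p>8/3$.}\label{tab}
\end{table}

\section{Conclusions}
In high dimension, the cost of noise in a stochastic SDP is governed by its top $r$ singular values, and this cost adds to that of the noiseless problem. Our bounds can differ polynomially only when $L>\sigma$ and $\delta>\eps^{3/4}$, and we leave this regime open. The logarithmic factors in Algorithm~\ref{alg} are large, and we have not tested it numerically. A practical method with the same product count would be of interest.

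\appendix
\section{A Review of Known Tools}

\begin{fact}[{\cite[Lemma 1, Proposition 1 and its proof]{CDST}}]\label{f:phi}
For a uniform unit vector $u\in\R^n$, let $\Phi(Y)=\E\ln(u^\top e^Yu)$. Then $\Phi$ is convex, and $\nabla\Phi(Y)=\E\,ww^\top$ for $w=e^{Y/2}u/\norm{e^{Y/2}u}$. Moreover $\Phi(0)=0$ and, for all $Y,D\in\Sym^n$,
\[
\Phi(Y)\ge\lambda_{\max}(Y)-\ln(4n),\qquad \Phi(Y+D)\le\Phi(Y)+\ip{\nabla\Phi(Y)}{D}+\tfrac32\norm{D}^2 .
\]
\end{fact}

\begin{fact}[{\cite[Theorems 9.2 and 10.6]{HMT}}]\label{f:hmt}
Let $Z\in\Sym^n$, let $2\le j\le n/2$, and let $\alpha$ be odd. Let $P$ project onto the range of $Z^\alpha\Gamma$, where $\Gamma$ is an $n\times2j$ standard Gaussian matrix. Then $\E\norm{(I-P)Z}^\alpha\le6\sqrt n\,s_{j+1}(Z)^\alpha$.
\end{fact}

\begin{fact}[\cite{Lan12}]\label{f:acsa}
Let $\phi$ be convex and $1$-smooth on a Euclidean ball of radius $\rho$. From $t$ unbiased gradient estimates of variance at most $v^2$, accelerated stochastic approximation finds a point of the ball with expected suboptimality $\cO(\rho^2/t^2+v\rho/\sqrt t)$.
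\end{fact}

\begin{fact}[Random matrices]\label{f:rmt}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item If $W\in\Sym^m$ has independent $\mathcal N(0,1/m)$ coordinates in a Frobenius-orthonormal basis, then $\E\norm{W}^2\le C_0$ for an absolute constant $C_0$ \cite{DS}.
\item Let $\Gamma$ be $i\times j$ with independent $\mathcal N(0,1/m)$ entries. If $i,j\le m$, then $\Pr(\norm{\Gamma}>3)\le e^{-m/2}$ \cite{DS}. If $j\ge i+2$, then $\E\tr(\Gamma\Gamma^\top)^{-1}=mi/(j-i-1)$ \cite[Proposition 10.2]{HMT}.
\item If $O$ is uniform on $SO(m)$, $m\ge3$, and $h$ is $\rho$-Lipschitz in the Frobenius norm, then $\Pr(h(O)\ge\E h+t)\le\exp(-\Omega(mt^2/\rho^2))$ \cite[Theorem 5.17]{Meckes}.
\end{enumerate}
\end{fact}

We also use that a coordinate of a uniform unit vector in $\R^n$, $n\ge3$, satisfies $\Pr(|u_1|\le t)\le t\sqrt n$.

\section{Lower Bounds}
Both constructions have the same form. Let $m\le n$ and $C\in\Sym^m$, padded with zeros to size $n$. Let $A$ be the identity, and set
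\begin{equation}\label{inst}
\cK=\{X:\norm{X}_F\le2/\sqrt r\},\qquad f(X)=\ip{C}{X}+\tfrac L8\dist(X,\cK)^2 .
\end{equation}
The second term is convex and $L$-smooth, and its gradient has norm at most $1/4$ on $\cX$. It is known to the method, so a query amounts to a product with $C$ plus noise. A small multiple of $I$ verifies Slater's condition.

\begin{lemma}\label{lem:spread}
Suppose that $\lambda_{\min}(C)$ is negative and has multiplicity at least $r/4$. Then $f^\star=\min_\cX f=\lambda_{\min}(C)$, so $y^\star=0$ is a dual solution. The leading $m\times m$ block $X$ of any $(\eps,\delta)$-solution satisfies
\[
\ip{C}{X}\le\lambda_{\min}(C)+\eps,\qquad\norm{X}_F\le7/\sqrt r .
\]
\end{lemma}
\begin{proof}
We have $\ip{C}{\cdot}\ge\lambda_{\min}(C)$ on $\cX$. The projector onto the bottom eigenspace, scaled to trace one, attains this value and lies in $\cK$. This proves the first claim and the first inequality. The distance $\Delta$ from an $(\eps,\delta)$-solution to $\cK$ satisfies $L\Delta^2\le8\eps$ and $\Delta\le\delta$. Hence $r\Delta^2\le2(L/\eps+\delta^{-2})\Delta^2\le18$. Finally, $2+\sqrt{18}\le7$.
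\end{proof}

When we run a method with budget $k$ on an input outside the class, we stop it after $k$ queries.

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
Assume $\sigma>0$. Let $m\in\{r-1,r\}$ be even; it is large because $\delta\le c$. Let $U=O\,\mathrm{diag}(I_{m/2},-I_{m/2})\,O^\top$ with $O$ uniform on $SO(m)$, and take $C=-2\eps U$ in \eqref{inst}. Set
\[
f(X,\omega_i)=f(X)+\nu\ip{W_i}{X},\qquad \nu^2=\sigma^2/(16C_0r),
\]
where the $W_i$ are independent copies of the matrix in Fact~\ref{f:rmt}(a). The noise has rank at most $r$, and $\E\norm{\xi}^2\le\sigma^2/(16r)\le1/4$. So \eqref{var} holds, and $(\E\norm{G}^2)^{1/2}\le2\eps+\frac14+\frac12\le1$.

Let $\mathbb P$ be the joint law of $U$, the random seed and the transcript of a method that solves these instances with $k$ products. Let $\mathbb P_0$ be the same law when the oracle answers with $C$ replaced by $0$. Let $X$ be the leading block of the output. By Lemma~\ref{lem:spread}, the event
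\[
\mathcal E=\big\{\ip{U}{X}\ge\tfrac12,\ \norm{X}_F\le7/\sqrt r\big\}
\]
has $\mathbb P(\mathcal E)\ge2/3$. Under $\mathbb P_0$, the output is independent of $U$. For fixed $X$, the map $O\mapsto\ip{U}{X}$ has mean zero and is $2\norm{X}_F$-Lipschitz. Fact~\ref{f:rmt}(c) gives $\mathbb P_0(\mathcal E)\le e^{-c_1m^2}$ for an absolute constant $c_1>0$.

Consider a query $v$ to the sample $M=C+\nu W_i$. Let $P$ project onto the orthogonal complement of the earlier queries to this sample. The earlier answers for this sample are equivalent to $M-PMP$. We may assume that $v$ is a unit vector in the range of $P$, since the remaining component has a known answer. With $P'=P-vv^\top$, the new information is $PMP-P'MP'$.

This matrix is the orthogonal projection of $M$ onto a subspace of $\Sym^m$. The subspace is determined by the past and is orthogonal to those already observed. Given $U$ and the past, the new information is therefore Gaussian on this subspace, with variance $\nu^2/m$ per coordinate. Its mean is zero under $\mathbb P_0$. Under $\mathbb P$, its mean has squared norm
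\[
\norm{PCP-P'CP'}_F^2=2\norm{PCv}^2-(v^\top Cv)^2\le8\eps^2 .
\]
Each query thus adds at most $4m\eps^2/\nu^2$ to the relative entropy. The chain rule and data processing give
\[
\tfrac23c_1m^2-\ln2\le\mathrm{KL}(\mathbb P\,\Vert\,\mathbb P_0)\le4km\eps^2/\nu^2 .
\]
Since $m$ is large, $k=\Omega(m\nu^2/\eps^2)=\Omega(\sigma^2/\eps^2)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
Let $m=\lfloor r/(6\sqrt\eps)\rfloor$ and $\lambda=(r/m)^2$. For small $\eps$ we have $m\ge4r$ and $36\eps\le\lambda\le1$. Let $\Gamma$ be $m\times(m-r)$ with independent $\mathcal N(0,1/m)$ entries. Set $W=\Gamma\Gamma^\top$ and $Q=\lambda(W+\lambda I)^{-1}$.

\begin{lemma}\label{lem:wishart}
We have $\E\tr Q\le4r$. Let $v_1,v_2,\dots$ be orthonormal, with $v_t$ determined by $Wv_1,\dots,Wv_{t-1}$ and independent randomness. Then $\E\,v_t^\top Qv_t\le8r/m$ for $t\le m/2$.
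\end{lemma}
\begin{proof}
Fix the randomness and condition on $z=\Gamma^\top v_1$. The first answer is $\Gamma z$, and
\[
W-\frac{Wv_1v_1^\top W}{v_1^\top Wv_1}=\Gamma\Big(I-\frac{zz^\top}{\norm{z}^2}\Big)\Gamma^\top .
\]
The right side is independent of the answer. It is a Wishart matrix on $v_1^\perp$ whose Gaussian factor has one row and one column fewer. Later queries to $W$ are equivalent to queries to this matrix.

By induction, $W\succeq W'=\Gamma'\Gamma'^\top$ after $t-1$ queries. Here $W'$ is supported on $\{v_1,\dots,v_{t-1}\}^\perp$, which has dimension $m'=m-t+1$. Given the past, $\Gamma'$ is $m'\times(m'-r)$ with independent $\mathcal N(0,1/m)$ entries. Monotonicity of the inverse and rotation invariance give
\[
\E\,v_t^\top Qv_t\le\frac1{m'}\,\E\tr\lambda(W'+\lambda I_{m'})^{-1}.
\]
Append $2r$ independent columns to $\Gamma'$, and call the resulting Wishart matrix $W''$. This changes $\lambda(W'+\lambda I)^{-1}$ by a matrix of rank at most $2r$ and norm at most one. By Fact~\ref{f:rmt}(b), the expected trace above is at most
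\[
2r+\lambda\,\E\tr(W'')^{-1}\le2r+\lambda m^2/(r-1)\le4r .
\]
The case $t=1$ bounds $\E\tr Q$, and $m'\ge m/2$ gives the second claim.
\end{proof}

Take $C=(W-I)/16$ in \eqref{inst}, with no noise. By Fact~\ref{f:rmt}(b), $\norm{C}\le1/2$ with probability at least $1-e^{-m/2}$, and then the instance is in $\cF$. The kernel of $W$ has dimension $r$. By Lemma~\ref{lem:spread}, the leading block $X$ of a solution satisfies $\ip{W}{X}+1-\tr X\le16\eps$. Since $Q\succeq I-W/\lambda$,
\begin{equation}\label{overlap}
\ip{Q}{X}\ge1-16\eps/\lambda\ge\tfrac12 .
\end{equation}

Suppose that a method makes at most $k=\lfloor10^{-6}m\rfloor$ queries. For small $\eps$ we have $k\ge200r$. Let it also query the top $k$ eigenvectors of $X$. After orthonormalizing and padding, there are exactly $2k$ queries. Let $P$ project onto their span. The remaining eigenvalues of $X$ are at most $1/k$, and $\norm{PQP}_F^2\le\tr(PQ)$. Hence, when the method succeeds,
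\[
\ip{Q}{X}\le7\sqrt{\tr(PQ)/r}+\tr(Q)/k .
\]
By Lemma~\ref{lem:wishart}, the right side has mean at most $28\sqrt{k/m}+4r/k\le0.05$. By \eqref{overlap} and Markov's inequality, the method succeeds with probability at most $0.1$. This is less than $\frac23(1-e^{-m/2})$, so the method does not solve the class.\hfill$\square$

\section{Convergence Rate and Product Count}\label{app:upper}
We add one coordinate and let $f$ and $A$ depend only on the leading block. This preserves all assumptions, and it lets us assume that $\cX=\{X\succeq0:\tr X=1\}$ and $n\ge3$. The Frobenius diameter of $\cX$ is $\sqrt2$.

\subsection{The Multilevel Sketch}
\begin{lemma}\label{lem:sketch}
Let $Z\in\Sym^n$ and $J=\lceil\log_2r\rceil$. With $\cO(J\log n)$ expected products with $Z$, one can draw a symmetric matrix $\Sk(Z)=B+R$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
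\item $\E\Sk(Z)=Z$ and $\E\norm{\Sk(Z)}^2\le16(J+1)^2\norm{Z}_{(r)}^2$.
\item $B$ is known in factored form, and a product with $R$ costs one product with $Z$.
\item $R$ is present with probability at most $1/r$, and $\E\norm{R}^2\le4\norm{Z}_{(r)}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $Z_0=0$ and $Z_{J+1}=Z$. For $1\le j\le J$, take the projector $P_j$ of Fact~\ref{f:hmt}, with rank parameter $2^j$ and the least odd $\alpha\ge2\log_2(6\sqrt n)$. If $2^j>n/2$, take $P_j=I$ instead. Let
\[
Z_j=Z-(I-P_j)Z(I-P_j).
\]
This matrix is determined by $P_j$ and $ZP_j$, so it costs $\cO(2^j\log n)$ products. Jensen's inequality and Fact~\ref{f:hmt} give $\E\norm{Z-Z_j}^2\le2s_{2^j}(Z)^2$, which also holds for $j=0$. Since $2^J<2r$,
\begin{equation}\label{levels}
2^j\,\E\norm{Z-Z_j}^2\le4\norm{Z}_{(r)}^2\qquad(0\le j\le J+1).
\end{equation}
Draw independent $\chi_j\sim\mathrm{Bernoulli}(2^{-j})$ and define
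\[
\Sk(Z)=\sum_{j=0}^{J}2^j\chi_j\,(Z_{j+1}-Z_j).
\]
Averaging over the $\chi_j$ gives a telescoping sum equal to $Z$. By \eqref{levels}, each term has second moment at most $16\norm{Z}_{(r)}^2$, which proves (a). Let $R=2^J\chi_J(Z-Z_J)$ be the last term, and let $B$ be the sum of the others. Then (b) is clear, and (c) follows from \eqref{levels}. We compute $Z_j$ only if $\chi_{j-1}=1$ or $\chi_j=1$. This has probability at most $3\cdot2^{-j}$, which gives the expected cost.
\end{proof}

\subsection{The Rank-One Step}
\begin{lemma}\label{lem:sampler}
Let $H=B+M_0+\sum_{i=1}^mM_i$ be a sum of symmetric matrices, where $B$ is known and the $M_i$ are available through products. Suppose that we are given $\zeta\in(0,1)$ and bounds
\begin{equation}\label{hyp}
\norm{M_0}\le\Lambda_0,\qquad m\sum_{i=1}^m\norm{M_i}^2\le\Lambda_1^2 .
\end{equation}
Let $\Lambda=1+\Lambda_0+\Lambda_1$. Then one can draw a unit vector $w$ with $\norm{\E\,ww^\top-\nabla\Phi(-2H)}_*\le\zeta$, using $\cO\big((m+\Lambda_1^2+\sqrt\Lambda)\ln^7(n\Lambda/\zeta)\big)$ products.
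\end{lemma}
\begin{proof}
Let $\mu=\lceil C_2\ln(n\Lambda/\zeta)\rceil$ for a large absolute constant $C_2$, and let $\theta=e^{-3\mu^2}$. Write $H_\lambda=H-\lambda I$. By Cauchy--Schwarz, $\norm{H-B}\le\Lambda$.

\emph{Step 1: linear systems.} Suppose that $H_\lambda\succeq I$. We compute $H_\lambda^{-1}v$ to error $\theta\norm{v}$, with failure probability at most $\theta$.

The known matrix $D=B+(2\Lambda-\lambda)I$ satisfies
\[
H_\lambda+\Lambda I\preceq D\preceq H_\lambda+3\Lambda I\preceq4\Lambda H_\lambda .
\]
So $D\succeq\Lambda I$, and $Q=D^{-1/2}H_\lambda D^{-1/2}$ has spectrum in $[1/(4\Lambda),1]$. Let $x^*$ minimize $\phi(x)=\frac12x^\top Qx-v^\top D^{-1/2}x$. Then $H_\lambda^{-1}v=D^{-1/2}x^*$ and $\norm{x^*}\le4\Lambda\norm{v}$. Strong convexity gives
\[
\norm{x-x^*}^2\le\Delta(x):=8\Lambda\big(\phi(x)-\phi(x^*)\big).
\]

Suppose that we know $\bar x$ with $\norm{\bar x-x^*}\le\rho$. We compute $\nabla\phi(\bar x)$ exactly with $m+1$ products. To estimate $\nabla\phi(x)=\nabla\phi(\bar x)+Q(x-\bar x)$, we replace $\sum_{i\ge1}M_i$ inside $Q$ by $mM_i$ for a uniform index $i$. (If $m=0$, nothing is replaced.) The estimate is unbiased and costs at most two products. On the ball of radius $\rho$ around $\bar x$, its variance is at most $\Lambda_1^2\rho^2/\Lambda^2$.

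By Fact~\ref{f:acsa}, $t$ estimates give $\E\Delta(x)=\cO(\rho^2(\Lambda/t^2+\Lambda_1/\sqrt t))$. For some $t=\cO(\sqrt\Lambda+\Lambda_1^2)$, we get $\Delta(x)\le\rho^2/4$ with probability at least $1/2$. We repeat this $\cO(\mu^2)$ times and keep the point with the least $\phi$, evaluating $\phi$ exactly. This halves $\rho$ except with probability $\theta^2$.

Starting from $\bar x=0$, we need $\cO(\mu^2)$ halvings. Since $\norm{D^{-1/2}}\le1$, a solve costs $\cO(\mu^4(m+\Lambda_1^2+\sqrt\Lambda))$ products.

\emph{Step 2: the shift.} Start with $\lambda=\lambda_{\min}(B)-\Lambda-1$, so that $\gamma:=\lambda_{\min}(H_\lambda)\in[1,2\Lambda+1]\subset[1,e^\mu]$. Draw a uniform unit vector $u$. Except with probability $\sqrt n\,e^{-\mu/4}$,
\[
e^{-\mu/4}\gamma^{-\mu}\le\norm{H_\lambda^{-\mu}u}\le\gamma^{-\mu}.
\]
With $\mu$ solves we get a vector $y$ within $2\mu\theta$ of $H_\lambda^{-\mu}u$. This error is less than half of the left side. Hence $\hat\gamma=(2/\norm{y})^{1/\mu}$ lies in $[\gamma,2\gamma]$.

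If $\hat\gamma\ge4$, we increase $\lambda$ by $\hat\gamma/4$ and repeat with a fresh $u$. The new value of $\gamma$ lies in $[\gamma/2,3\gamma/4]$ and is at least $1$. Within $4\mu+1$ rounds we stop, with $1\le\gamma\le4$.

\emph{Step 3: the exponential.} For $x\ge0$ put $z=x/(x+\mu)$, so that $x=\mu\sum_{j\ge1}z^j$. Let $\psi(z)=\mu\sum_{j=1}^\mu z^j\in[0,\mu^2]$. If $z\le\frac12$, then $0\le x-\psi(z)\le\mu2^{-\mu}$. Otherwise $x\ge\psi(z)\ge\mu/2$. In both cases $|e^{-x}-e^{-\psi(z)}|\le e^{-\mu/2}$. By Taylor's theorem, the polynomial
\[
\pi(z)=\sum_{i=0}^{8\mu^2}\frac{(-\psi(z))^i}{i!}
\]
satisfies $|e^{-x}-\pi(z)|\le2e^{-\mu/2}$. It has degree $8\mu^3$, and the absolute values of its coefficients sum to at most $e^{\mu^2}$.

Let $N=I-\mu H_{\lambda-\mu}^{-1}$, so that $0\preceq N\preceq I$. For a fresh uniform unit vector $u$, we compute the vectors $N^ju$, $j\le8\mu^3$, by successive solves. The $j$th has error at most $2j\mu\theta$. Combining them with the coefficients of $\pi$ gives $e^{-H_\lambda}u$ to error $3e^{-\mu/2}$.

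Except with probability $\sqrt n\,e^{-\mu/4}$, we have $\norm{e^{-H_\lambda}u}\ge e^{-4-\mu/4}$. The normalized result $w$ is then within $\cO(e^{-\mu/4})$ of $e^{-H}u/\norm{e^{-H}u}$.

We cap all loops at the stated lengths and return an arbitrary unit vector if a step is undefined. There are $\cO(\mu^3)$ solves, and the total failure probability is $\cO(\mu\sqrt n\,e^{-\mu/4})$. For large $C_2$, the bias is therefore at most $\zeta$.
\end{proof}

\subsection{One Run of Algorithm~\ref{alg}}
At iteration $t$ we apply Lemma~\ref{lem:sampler} to $H=-Y_t/2$. Here $M_0=\eta tG_0/2$, the matrices $M_1,\dots,M_m$ are the remainders present so far, scaled by $\eta/(2q)$, and $B$ collects the explicit parts of the sketches. We use
\[
\Lambda_0=\kappa^2/\tau,\qquad\Lambda_1^2=\kappa^4q,\qquad\zeta=\eps\delta/\kappa .
\]

\begin{lemma}\label{lem:run}
With probability $1-\cO(\ell^2/\kappa)$, where the implied constant does not depend on $C_1$, Algorithm~\ref{alg} makes $\tO(rq+r/\sqrt\eps)$ products with sampled gradients and matrices $A^\top y$, and
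\[
f(X_{T+1})+g(AX_{T+1})\le\min_{X\in\cX}\{f(X)+g(AX)\}+\tau .
\]
\end{lemma}
\begin{proof}
Let $g_\beta$ be the Moreau envelope of $g$, let $F=f+g_\beta\circ A$, and let $X^\circ$ minimize $F$ on $\cX$. Since $\beta(6\tau/\delta)^2=\tau$, we have $g-\tau/2\le g_\beta\le g$. It suffices to prove $F(X_{T+1})-F(X^\circ)\le\tau/2$. The function $F$ is $L_F$-smooth with $L_F=L+1/\beta\le36\tau r$. Its gradient at $X_t$ is $\nabla_t=\nabla f(X_t)+A^\top y_t$, and $\norm{y_t}\le6\tau/\delta$.

We analyze a modified process that draws $w_t$ exactly whenever \eqref{hyp} fails. It agrees with the algorithm if \eqref{hyp} never fails. In this process the conditional bias of $w_tw_t^\top$ is always at most $\zeta$.

\emph{Variance.} The matrix $Z_{t,i}$ is the sum of two noise terms, of $\nabla f(X_t)-\nabla f(X_1)$, and of $A^\top y_t$. Hence
\begin{equation}\label{Zvar}
\E\norm{Z_{t,i}}_{(r)}^2\le(2\sigma+\sqrt2L+6\tau/\delta)^2=\cO(\tau^2rq).
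\end{equation}
The errors $\xi_{t,i}=G_0+\Sk(Z_{t,i})-\nabla_t$ have mean zero given all earlier draws, including $\omega_0$. By Lemma~\ref{lem:sketch}(a), $\E\norm{\xi_{t,i}}^2\le V$ for some $V=\cO(\ell^2\tau^2rq)$.

\emph{Progress.} Let $\mathcal E_t=F(X_t)-F(X^\circ)$. Smoothness and convexity give
\begin{equation}\label{cgm}
t\,\mathcal E_{t+1}\le(t-1)\,\mathcal E_t+\ip{\nabla_t}{w_tw_t^\top-X^\circ}+L_F/t .
\end{equation}
By convexity of $\Phi$,
\[
\eta\ip{\nabla_t}{\nabla\Phi(Y_t)}\le\Phi(Y_t+\eta\nabla_t)-\Phi(Y_t)=\Phi\Big(Y_{t-1}-\frac\eta q\sum_{i=1}^q\xi_{t,i}\Big)-\Phi(Y_t).
\]
We add the $\xi_{t,i}$ one at a time and apply Fact~\ref{f:phi}. The first term on the right then has mean at most $\E\Phi(Y_{t-1})+3\eta^2V/(2q)$. Also,
\[
-\E\Phi(Y_T)\le\ln(4n)-\E\ip{Y_T}{X^\circ}=\ln(4n)+\eta\sum_{t=1}^T\E\ip{\nabla_t}{X^\circ}.
\]
Summing over $t$ gives
\[
\sum_{t=1}^T\E\ip{\nabla_t}{\nabla\Phi(Y_t)-X^\circ}\le\frac{\ln(4n)}\eta+\frac{3\eta VT}{2q}.
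\]
We now sum \eqref{cgm}, and use $\norm{\nabla_t}\le1+6\tau/\delta$ for the bias of $w_tw_t^\top$:
\[
\E\,\mathcal E_{T+1}\le\frac{\ln(4n)}{\eta T}+\frac{3\eta V}{2q}+\frac{L_F(1+\ln T)}{T}+\Big(1+\frac{6\tau}\delta\Big)\zeta=\cO\Big(\frac{\ell^2\tau}\kappa\Big).
\]
By Markov's inequality, $\mathcal E_{T+1}\le\tau/2$ with probability $1-\cO(\ell^2/\kappa)$.

\emph{Cost.} At the last iteration, Lemma~\ref{lem:sketch}(c) and \eqref{Zvar} give
\[
\E\,m\le\frac{Tq}r=\kappa^2q,\qquad
\E\sum_{i=1}^m\norm{M_i}^2\le Tq\,\frac{\eta^2}{q^2}\,\cO(\tau^2rq)=\cO(1).
\]
Also $\E\norm{G_0}^2\le1$, and the sketches cost $\cO(Tq\ell^2)$ products in expectation. So, with probability $1-\cO(1/\kappa)$, we have
\[
m\le\kappa^3q,\qquad\sum_{i=1}^m\norm{M_i}^2\le\kappa,\qquad\norm{G_0}\le\kappa,
\]
and the sketches cost $\cO(\kappa Tq\ell^2)$ products. The first two quantities are nondecreasing in $t$, and $\eta T=\kappa/\tau$. On this event, \eqref{hyp} therefore holds at every iteration, and each $w_t$ costs $\tO(q+\tau^{-1/2})$ products. A product with $Z_{t,i}$ consists of two gradient products and one product with $A^\top y_t$. Since $T=\tO(r)$ and $\tau\ge\eps$, the claim follows.
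\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:final}
Let $\tau_j=2^j\eps$ for $j=0,1,\dots$, up to the first index with $\tau_j\ge2$. For each $j$, run Algorithm~\ref{alg} with $\tau=\tau_j$ and $g=(6\tau_j/\delta)\dist(\cdot,\cK)$. The proximal map of $g$ takes one projection onto $\cK$. We stop any run that exceeds the budget of Lemma~\ref{lem:run}. There are $\cO(\ell)$ runs, so for large $C_1$ all of them succeed with probability at least $2/3$. Since $rq\le r+(\sigma^2+L^2)/\eps^2$, the counts are as stated.

Suppose that all runs succeed. Let $X^j$ be the output of run $j$, and let $d_j=6\dist(AX^j,\cK)/\delta$, which the method can compute. Lemma~\ref{lem:run} gives
\begin{equation}\label{pen}
f(X^j)-f^\star\le\tau_j(1-d_j).
\end{equation}
Since $\norm{\nabla f}\le1$ on $\cX$, the left side is at least $-2$. So the last run has $d_j\le2$. Let $j$ be the first index with $d_j\le3$.

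If $j=0$, then $X^0$ is an $(\eps,\delta)$-solution by \eqref{pen}, and we return it. Otherwise we return
\[
X=\vartheta X^{j-1}+(1-\vartheta)X^j,\qquad\vartheta=3/d_{j-1}\in(0,1).
\]
By convexity, $\dist(AX,\cK)\le(3+3)\delta/6=\delta$. By convexity and \eqref{pen},
\[
f(X)-f^\star\le\tau_{j-1}\big(\vartheta(1-d_{j-1})+2(1-\vartheta)\big)=-\tau_{j-1}(1+\vartheta)\le\eps .
\]
Hence $X$ is an $(\eps,\delta)$-solution.\hfill$\square$

\end{document}
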